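# Asymptotic Limits of Just-in-Time Predictors with Limited Negative Weight

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Just-in-Time predictor is a weighted average of past outputs, and negative weights have been expected to improve its rate of convergence. The size of this improvement is determined for the worst-case trajectory of regressors in the $n$-dimensional unit cube. The system is Hölder smooth of known order $s>1$. The weights depend only on the regressors, sum to one, and have total negative mass at most $\nu\le1$. For trajectories independent of the noise, the minimax time-averaged mean square error is found up to constant factors, jointly in $\nu$ and the number $N$ of data. With nonnegative weights and $s\ge2$ its order is $N^{-4/(n+5)}$, the kernel rate of dimension $n+1$. The classical order $N^{-2s/(2s+n)}$ is reached if and only if $\nu$ stays bounded away from zero. No density, mixing or excitation condition is needed. Under feedback with sub-Gaussian noise, the upper bound holds with $N/\log N$ in place of $N$.

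**Keywords:** Non-parametric identification, Nonlinear systems, Sequential prediction, Minimax bounds

## 1. INTRODUCTION

Let data be generated by the nonlinear system

$$y_t=m(\varphi_t)+e_t,\qquad t=1,\dots,N, \tag{1}$$

with regressors $\varphi_t\in[0,1]^n$ and noise $e_t$. When the operating point $\varphi_t$ becomes known, a *Just-in-Time* model (Cybenko, 1996) predicts $m(\varphi_t)$ from the records stored so far,

$$\hat m_t=\sum_{i<t}w_{ti}y_i,\qquad \sum_{i<t}w_{ti}=1. \tag{2}$$

This predictor was analyzed in (Stenman *et al.*, 1997) for a scalar, equally spaced design with data on both sides of the operating point. Positive weights of Epanechnikov type give a mean square error (MSE) of order $N^{-4/5}$ there. That paper ends with two open matters. One is how much faster the convergence can be made by negative weights and higher derivatives. The other is what happens for the irregular regressors of a dynamical system.

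The two matters are linked. A trajectory may keep entering new territory, so that all relevant records lie on one side of the operating point. The predictor must then extrapolate, and negative weights are its means of doing so. We therefore give it a budget,

$$\sum_{i<t}\max(-w_{ti},0)\le\nu,\qquad 0\le\nu\le1. \tag{3}$$

Equivalently, (2) amplifies bounded errors in the stored outputs by at most $1+2\nu$.

For Hölder smoothness $s>1$, put

$$\sigma=\min(s,2),\qquad \kappa=1+\frac{n-1}{\sigma},\qquad \beta=\kappa-\frac ns>0. \tag{4}$$

We show that, for weights depending only on the regressors, the minimax time-averaged MSE along the worst noise-independent trajectory has exact order

$$\psi(N,\nu)=\min\Big\{N^{-2/(2+\kappa)},\ \big(N\nu^{\beta}\big)^{-2s/(2s+n)}\Big\}. \tag{5}$$

The second entry is read as infinite when $\nu=0$. The lower bound comes from a trajectory that sweeps the cube behind a flat front. The main work is to prove that no trajectory is worse, however nearly singular its local polynomial fits may be.

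Section 2 discusses earlier work and quotes two tools. Section 3 defines the predictor, and Section 4 counts the operating points at which it can be inaccurate. Section 5 proves (5), and Section 6 treats regressors that depend on past noise.

## 2. RELATED NON-PARAMETRIC RESULTS

For regular designs the optimal MSE is of order $N^{-2s/(2s+n)}$ (Stone, 1982). Nonnegative weights attain it for $s\le2$ when the design density is positive and Lipschitz and the boundary is excluded; see for instance (Mourtada *et al.*, 2020). The saturation of positive operators at order two is classical (Korovkin, 1960), as is the larger bias of positive kernels at a boundary (Fan and Gijbels, 1996). Our lower bound combines these two mechanisms. For $n=1$ and $\nu=0$ it is the familiar boundary effect.

Weights that minimize a worst-case error bound for the given regressors were studied in (Sacks and Ylvisaker, 1978) and, for system identification, in (Roll *et al.*, 2005). In (Arbour *et al.*, 2026), negative weights are penalized and the error at a given target is bounded in terms of the resulting weights. The predictor below belongs to this family. The question here is how large its error can be when accumulated along a trajectory.

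For arbitrary sequences of regressors, nearest neighbor rates up to Lipschitz smoothness are given in (Kulkarni and Posner, 1995). Higher smoothness is exploited in online regression (Rakhlin and Sridharan, 2014; Gaillard and Gerchinovitz, 2015), by forecasters that are not required to satisfy (2) and (3). Kernel estimates with martingale noise are treated in (Delattre and Gaïffas, 2011). These results do not give the rate under (3) for $s>1$, even when $\nu=0$.

We use two results about polynomials. The first is the algebraic lemma of (Yomdin, 1987) and (Gromov, 1987).

**Proposition 2.1.** Let $Y\subset[-1,1]^D$ be a set of dimension at most $k$, defined by at most $q$ polynomial equations and inequalities of degree at most $q$. Then $Y$ is covered by the images of at most $C(D,q)$ maps $(0,1)^k\to Y$ of class $C^2$, whose first and second partial derivatives are bounded by one.

*Proof* See (Burguet, 2008) or (Binyamini and Novikov, 2021). $\square$

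The number of maps does not depend on the coefficients of the polynomials. This is what will replace an excitation condition.

**Proposition 2.2.** If $Q$ is a polynomial of degree at most $p$ and $E\subset[0,1]^n$ has positive volume, then

$$\sup_{[0,1]^n}|Q|\le\big(4n/\operatorname{vol}E\big)^p\sup_E|Q|.$$

*Proof* See (Brudnyi and Ganzburg, 1973). $\square$

## 3. JUST-IN-TIME MODELS WITH A WEIGHT BUDGET

Fix $s>1$ and let $p$ be the largest integer smaller than $s$. The class $\Sigma$ consists of the functions on $[0,1]^n$ whose partial derivatives of order at most $p$ are bounded by one, and whose derivatives of order $p$ are Hölder continuous with exponent $s-p$ and constant one.

The Euclidean norm is written $|\cdot|$. Positive constants $c,C$ may change from line to line. They depend only on $n$, $s$ and the noise level $\lambda$, and never on $N$, $\nu$ or the trajectory.

Let $\Phi(x)$ be the vector of monomials in $x$ of degrees $1,\dots,p$. At time $t\ge2$, write $r_i=|\varphi_i-\varphi_t|$ and consider weights

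$$w=(1+\nu')w^+-\nu'w^-,\qquad \nu'\in\{0,\nu\}, \tag{6}$$

where $w^+$ and $w^-$ are probability vectors on $\{1,\dots,t-1\}$. Such weights satisfy (2) and (3). Define

$$B_t=\Big|\sum_{i<t}w_i\Phi(\varphi_i-\varphi_t)\Big|+\sum_{i<t}\big((1+\nu')w_i^++\nu'w_i^-\big)r_i^s. \tag{7}$$

Then $B_t\le C$, and Taylor's formula gives

$$\Big|\sum_{i<t}w_im(\varphi_i)-m(\varphi_t)\Big|\le CB_t,\qquad m\in\Sigma. \tag{8}$$

For a parameter $\Lambda\ge1$, the predictor uses the weights that attain

$$J_t=\min_{\nu',w^+,w^-}\Big\{B_t^2+\Lambda\big(|w^+|^2+|w^-|^2\big)\Big\}. \tag{9}$$

For each of the two values of $\nu'$ this is a strictly convex problem. Ties are resolved in favor of $\nu'=0$. Only the regressors $\varphi_1,\dots,\varphi_t$ enter.

The constraint $\sum_iw_i(\varphi_i-\varphi_t)=0$ of (Stenman *et al.*, 1997) may be infeasible under (3). It has therefore been moved into the criterion.

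## 4. EXPOSED SEQUENCES

Call a sequence $x_1,\dots,x_K$ in $[0,1]^n$ *$(\varepsilon,\nu)$-exposed* if, for each $t\ge2$, there is a polynomial $P_t(x)=\theta_t^T\Phi(x-x_t)$ with $|\theta_t|\le1$ such that

$$(1+\nu)\big(P_t(x_i)+r_i^s\big)-\nu\big(P_t(x_j)-r_j^s\big)\ge\varepsilon\qquad\text{for all }i,j<t. \tag{10}$$

Here $r_i=|x_i-x_t|$. The polynomial $P_t$ certifies that the earlier points cannot make the bias bound at $x_t$ smaller than $\varepsilon$. Counting such points follows the idea behind the eluder dimension (Russo and Van Roy, 2013).

The first lemma treats linear certificates. Its proof displaces each point along its normal, a device from convex approximation (Dudley, 1974).

**Lemma 4.1.** Let $0<\eta\le1$ and $u_1,\dots,u_K\in[0,1]^n$. Suppose that there are vectors $v_t$ with $|v_t|\le1$ and

$$v_t^T(u_i-u_t)+|u_i-u_t|^\sigma\ge\eta\qquad\text{for all }i<t.$$

Then $K\le C\eta^{-\kappa}$.

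*Proof* Put $h=(\eta/2)^{1/\sigma}$ and $V=h^{2-\sigma}$, so that $h\le V\le1$. Consider the potential

$$U_t=\int_{[-1,2]^n}\min\Big\{V,\ \min_{i\le t}|x-u_i|\Big\}\,dx.$$

Fix $t\ge2$, and write $v=Vv_t$ and $\Delta=u_i-u_t$ for $i<t$. Since $r^\sigma\le h^\sigma+h^{\sigma-2}r^2$ for all $r\ge0$, the hypothesis gives

$$v^T\Delta+|\Delta|^2\ge h^2.$$

Let $x=u_t-\alpha v/2+z$, where $1/4\le\alpha\le1/2$ and $|z|\le h/4$. Then

$$\begin{aligned}|x-u_i|^2-|x-u_t|^2&=|\Delta|^2+\alpha v^T\Delta-2z^T\Delta\\&\ge \tfrac14h^2+\tfrac12|\Delta|^2-2|z||\Delta|\ \ge\ \tfrac14h^2-2|z|^2\ \ge\ \tfrac18h^2.\end{aligned}$$

Put $\ell=\max(|v|,h)\le V$. These points $x$ satisfy $\rho:=|x-u_t|\le\ell/2$, and they fill a subset of $[-1,2]^n$ of volume at least $c\ell h^{n-1}$. At each of them, adding $u_t$ lowers the integrand by at least

$$\sqrt{\rho^2+h^2/8}-\rho\ge h^2/(12\ell),$$

because the square root is at most $\ell\le V$. The integrand increases nowhere, so $U_{t-1}-U_t\ge ch^{n+1}$. As $U_1\le3^nV$, we obtain $K\le1+CVh^{-n-1}\le C\eta^{-\kappa}$. $\square$

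The next lemma is a form of the discrete Remez inequality of (Yomdin, 2011). A short proof is included.

**Lemma 4.2.** There is a constant $C_1$ with the following property. Partition a cube into $L^n$ congruent cubical cells, and let $Z$ be a finite subset meeting more than $C_1L^{n-1}$ cells. Then every polynomial $Q$ of degree at most $p$ satisfies $|Q|\le2L^p\max_Z|Q|$ on the cube.

*Proof* Take the cube to be $[0,1]^n$ and normalize $\sup|Q|=1$. It suffices to show that $E=\{x\in[0,1]^n:|Q(x)|\le L^{-p}/2\}$ meets at most $CL^{n-1}$ cells.

By Proposition 2.2, $\operatorname{vol}E\le4n/L$, so at most $4nL^{n-1}$ cells are contained in $E$. Every other cell meeting $E$ contains a zero of the nonzero polynomial $Q^2-L^{-2p}/4$. Its zeros in the cube form a set of dimension at most $n-1$. By Proposition 2.1 this set is covered by $C$ images of $(0,1)^{n-1}$ under $C$-Lipschitz maps, and hence meets at most $CL^{n-1}$ cells. $\square$

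**Proposition 4.3.** Let $0<\varepsilon\le1$.

- (a) An $(\varepsilon,0)$-exposed sequence has length at most $C\varepsilon^{-\kappa}$.
- (b) If $\varepsilon<\nu\le1$, an $(\varepsilon,\nu)$-exposed sequence has length at most $C\varepsilon^{-n/s}\nu^{-\beta}$.

*Proof* In case (a), the nonlinear terms of $P_t(x_i)$ and the term $r_i^s$ are bounded by $Cr_i^\sigma$. Dividing (10) by a constant, we can apply Lemma 4.1 with $\eta=c\varepsilon$.

For (b), let $\tau$ be the largest integer power of two with

$$4\nu(\sqrt n\,\tau)^s\le\varepsilon. \tag{11}$$

Then $\tau<1$ and $\tau^{-n}\le C(\nu/\varepsilon)^{n/s}$. Partition the unit cube into cells of side $\tau$.

*Step 1: Normalizing the certificates.* Suppose that $x_t$ lies in a cell $I$ that has been visited before. Let

$$a=\min\{P_t(x_i)+r_i^s:\ i<t,\ x_i\in I\}.$$

Taking both indices in (10) equal to a minimizing index $i$ gives $a+2\nu r_i^s\ge\varepsilon$. By (11), $a\ge\varepsilon/2$ and $\nu/a\le\tau^{-s}/2$. Define $Q_t=(\nu/a)P_t$. Then $Q_t(x_t)=0$ and

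$$Q_t(x_i)+(r_i/\tau)^s\ge\nu\qquad\text{for } i<t,\ x_i\in I. \tag{12}$$

Now let $j<t$ be arbitrary. Using (10) with the minimizing $i$ gives $Q_t(x_j)\le2+(r_j/\tau)^s$. Using it with $i=j$ gives $P_t(x_j)\ge-3r_j^s$. Together with $|\theta_t|\le1$, this yields

$$|Q_t(x_j)|\le2+2(r_j/\tau)^s\quad\text{for all }j<t,\qquad \sup_{[0,1]^n}|Q_t|\le C\tau^{-s}. \tag{13}$$

*Step 2: Few cells are badly conditioned.* Let $\Gamma_I$ be the largest of the number $2$ and the values $\sup_I|Q_t|$ over all visits $t$ to $I$ after the first.

For $L=2^l\le1/\tau$, group the cells into cubical blocks of side $L\tau$. Within each block, order the visited cells by their first visit, and set aside the first $\lfloor C_1L^{n-1}\rfloor+1$ of them.

Whenever the sequence visits one of the remaining cells, its earlier points meet more than $C_1L^{n-1}$ cells of that block. By (13), $|Q_t|\le CL^s$ at those points. Lemma 4.2 then gives $|Q_t|\le CL^{p+s}$ on the whole block. There are $(L\tau)^{-n}$ blocks, so

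$$\#\{I:\Gamma_I>C2^{l(p+s)}\}\le C2^{-l}\tau^{-n}.$$

For $2^l>1/\tau$ the set on the left is empty, by the second bound in (13). Summing over $l\ge0$ gives

$$\sum_I(\log\Gamma_I)^{1+\kappa/2}\le C\tau^{-n}. \tag{14}$$

*Step 3: Dividing the visits to a cell into periods.* Fix $I$, write $\Gamma=\Gamma_I$, and rescale $I$ to the unit cube. In the new coordinates, let $\bar\Phi=(1,\Phi^T)^T\in\mathbb R^D$ and write $Q_t=q_t^T\bar\Phi$. Equivalence of norms gives $|q_t|\le C\Gamma$.

We use determinant doubling, as in (Abbasi-Yadkori *et al.*, 2011). Start with $A$ equal to $\Gamma^{-2}$ times the identity matrix, and go through the visits to $I$ in order. Call $x_t$ a *pivot* if $\bar\Phi(x_t)^TA^{-1}\bar\Phi(x_t)>1$, and in that case add $\bar\Phi(x_t)\bar\Phi(x_t)^T$ to $A$. The first visit is a pivot.

Each pivot at least doubles $\det A$. After $k$ pivots we therefore have $2^k\le(1+kD\Gamma^2)^D$, so there are at most $C\log\Gamma$ pivots. They divide the other visits into at most $C\log\Gamma$ periods, during each of which $A$ is constant. A visit $x_t$ in such a period satisfies

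$$|A^{-1/2}\bar\Phi(x_t)|\le1,\qquad |A^{1/2}q_t|^2=\frac{|q_t|^2}{\Gamma^2}+\sum_{\text{earlier pivots }x_j}Q_t(x_j)^2\le C\log\Gamma, \tag{15}$$

where the last inequality uses (13).

*Step 4: Counting the visits in a period.* For the matrix $A$ of the period, consider

$$Y=\{(x,z)\in[0,1]^n\times[-1,1]^D:\ A^{1/2}z=\bar\Phi(x)\}.$$

This set has dimension at most $n$. By Proposition 2.1 it is covered by at most $C$ maps $u\mapsto(\xi(u),\zeta(u))$ on $(0,1)^n$, however ill-conditioned $A$ is. By (15), each visit in the period can be assigned to one of these maps and written as $x_t=\xi(u_t)$.

Consider the visits assigned to one map. The function

$$g_t(u)=Q_t(\xi(u))=(A^{1/2}q_t)^T\zeta(u)$$

vanishes at $u_t$, and its first and second derivatives are bounded by $C\sqrt{\log\Gamma}$. Also, $|\xi(u_i)-\xi(u_t)|^s\le C|u_i-u_t|^\sigma$. Thus (12) and Taylor's formula give

$$\nabla g_t(u_t)^T(u_i-u_t)+C\sqrt{\log\Gamma}\,|u_i-u_t|^\sigma\ge\nu$$

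for every earlier visit $i$ assigned to the same map. Lemma 4.1, with $\eta=c\nu/\sqrt{\log\Gamma}$, bounds the number of these visits by $C\nu^{-\kappa}(\log\Gamma)^{\kappa/2}$.

Summing over maps and periods, and adding the pivots, the cell $I$ receives at most $C\nu^{-\kappa}(\log\Gamma_I)^{1+\kappa/2}$ visits. By (14), the whole sequence has length at most $C\nu^{-\kappa}\tau^{-n}\le C\varepsilon^{-n/s}\nu^{-\beta}$. $\square$

This count gives a deterministic bound on the accumulated criterion (9).

**Proposition 4.4.** Let $N\ge3$, $1\le\Lambda\le\log N$ and $0\le\nu\le1$. For every sequence $\varphi_1,\dots,\varphi_N$ in $[0,1]^n$,

$$\frac1N\sum_{t=2}^NJ_t\le C\psi(N/\Lambda,\nu). \tag{16}$$

*Proof* Fix $0<\varepsilon\le1$. Put $M=\lceil\Lambda\varepsilon^{-2}\rceil$ and

$$H(\varepsilon)=\varepsilon^{-n/s}\max(\varepsilon,\nu)^{-\beta}=\min\{\varepsilon^{-\kappa},\ \varepsilon^{-n/s}\nu^{-\beta}\}.$$

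Take $\nu'=\nu$ if $\varepsilon<\nu$, and $\nu'=0$ otherwise. Let $T=\{t:M<t\le N,\ J_t>3\varepsilon^2\}$.

If the entries of $w^+$ and $w^-$ are at most $1/M$, the second term in (9) is at most $2\varepsilon^2$. For $t\in T$, every such pair therefore has $B_t>\varepsilon$. Write the norm in (7) as a maximum over the unit ball. The minimax theorem yields a single polynomial $P_t(x)=\theta_t^T\Phi(x-\varphi_t)$, with $|\theta_t|\le1$, such that

$$(1+\nu')\sum_iw_i^+\big(P_t(\varphi_i)+r_i^s\big)+\nu'\sum_jw_j^-\big(r_j^s-P_t(\varphi_j)\big)\ge\varepsilon$$

for all these pairs.

Choose $w^+$ uniform on $M$ indices with the smallest values of $P_t(\varphi_i)+r_i^s$. Choose $w^-$ in the same way for $r_j^s-P_t(\varphi_j)$. It follows that (10), with budget $\nu'$, holds for all $i,j<t$ outside a set $E_t$ of at most $2M$ indices.

Select the largest $t\in T$, remove $t$ and $E_t$ from $T$, and repeat. The selected points, in their original order, form an $(\varepsilon,\nu')$-exposed sequence of length at least $|T|/(2M+1)$. Proposition 4.3 now gives

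$$\#\{t:J_t>3\varepsilon^2\}\le M+C(2M+1)H(\varepsilon)\le C\Lambda\varepsilon^{-2}H(\varepsilon). \tag{17}$$

Let $\varepsilon_0^2=\psi(N/\Lambda,\nu)\le1$. This is the solution of $N\varepsilon_0^2=\Lambda H(\varepsilon_0)$. Uniform weights show that $J_t\le C+2\Lambda/(t-1)$. Hence

$$J_t\le C\varepsilon_0^2+C\sum_{\varepsilon}\varepsilon^2\,\mathbf 1\{J_t>3\varepsilon^2\}+\frac{2\Lambda}{t-1},$$

where $\varepsilon$ runs over the powers of two in $[\varepsilon_0,1]$. Sum over $t$, and use (17) and $H(2\varepsilon)\le2^{-n/s}H(\varepsilon)$. This gives

$$\sum_{t=2}^NJ_t\le C\big(N\varepsilon_0^2+\Lambda H(\varepsilon_0)+\Lambda\log N\big).$$

Finally, $H(\varepsilon_0)\ge\varepsilon_0^{-n/s}\ge c\log N$, because $\varepsilon_0\le(N/\log N)^{-1/(2+\kappa)}$. This proves (16). $\square$

## 5. ASYMPTOTIC PROPERTIES ALONG ARBITRARY TRAJECTORIES

The main result can now be stated. It is formulated for deterministic regressors. Random regressors that are independent of the noise are covered by conditioning.

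**Proposition 5.1.** Consider the system (1) with $N\ge3$, under the following assumptions:

- (i) The function $m$ belongs to $\Sigma$, with $s>1$.
- (ii) The $e_t$ are i.i.d. with mean zero and variance $\lambda>0$.
- (iii) The regressors form an arbitrary deterministic sequence in $[0,1]^n$.
- (iv) The weights may depend on the regressors, but not on the outputs or on $m$. They satisfy (2) and (3), with $0\le\nu\le1$.

Define

$$R_N(\nu)=\sup_{\varphi_1,\dots,\varphi_N}\ \inf_w\ \sup_{m\in\Sigma}\ \frac1N\sum_{t=2}^NE\big(\hat m_t-m(\varphi_t)\big)^2.$$

Then

$$c\,\psi(N,\nu)\le R_N(\nu)\le C\,\psi(N,\nu). \tag{18}$$

The lower bound holds even if the whole trajectory is known in advance. The upper bound is attained by (9) with $\Lambda=1$, which uses neither future regressors nor $N$.

*Proof* The weights (6) satisfy $|w|^2\le8(|w^+|^2+|w^-|^2)$. By (8), the MSE of the predictor (9) at time $t$ is at most $CJ_t$. The upper bound follows from Proposition 4.4.

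*The trajectory.* For the lower bound, assume first that $\nu\le1/(16n)$. Put

$$\mu=\max\{16n\nu,\ N^{-1/(2+\kappa)}\},\qquad \tau=(N\mu^{2+\kappa})^{-1/(2s+n)}.$$

Both numbers are at most one. Let $\delta=\mu\tau$ and $h=\mu^{1/\sigma}\tau$. Take as *sites* the points of $\delta\mathbb Z\times(h\mathbb Z)^{n-1}$ in $[0,1)^n$. Their number is $K\ge\tau^{-n}\mu^{-\kappa}$.

The trajectory visits the sites in lexicographic order, stays $M=\lceil N/K\rceil$ steps at each, and stops at time $N$. Its first coordinate never decreases.

*The systems.* Write $x^{(k)}$ for the coordinates of $x$. Set $d_1=\tau$. For $k\ge2$, set $d_k=\tau$ if $s\ge2$, and $d_k=h$ if $s<2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[0,1]$ and vanishes outside $[-1,2]$. Let $\mathcal D$ consist of the functions

$$d_k^s\,\chi\big(x^{(k)}/d_k-j\big)\big(x^{(k)}/d_k-j\big)^l,$$

for integers $1\le k\le n$, $0\le j<1/d_k$ and $0\le l\le2$.

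Each of these functions has derivatives of order $q\le p+1$ bounded by $Cd_k^{s-q}$, and their supports have bounded overlap. Hence $m=c_0\sum_{g\in\mathcal D}\pm g$ belongs to $\Sigma$ for all choices of signs, provided that $c_0=c_0(n,s)$ is small enough.

Fix any admissible weights, and write $\operatorname{bias}_t(f)=\sum_iw_{ti}f(\varphi_i)-f(\varphi_t)$. This functional is linear and vanishes on constants. Averaged over independent uniform signs, the MSE at time $t$ equals

$$c_0^2\sum_{g\in\mathcal D}\operatorname{bias}_t(g)^2+\lambda\sum_iw_{ti}^2. \tag{19}$$

*A test function.* Let $z=\varphi_t$ and $\chi_k(x)=\chi\big(x^{(k)}/d_k-\lfloor z^{(k)}/d_k\rfloor\big)$. Define

$$f(x)=d_1^s\Big[1-\chi_1+\chi_1\frac{z^{(1)}-x^{(1)}}{d_1}\Big]+\sum_{k=2}^nd_k^s\Big[1-\chi_k+\chi_k\frac{(x^{(k)}-z^{(k)})^2}{d_k^2}\Big]. \tag{20}$$

Up to an additive constant, $f$ is a combination of at most $3n$ members of $\mathcal D$, with coefficients bounded by two. Therefore

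$$\operatorname{bias}_t(f)^2\le C\sum_{g\in\mathcal D}\operatorname{bias}_t(g)^2. \tag{21}$$

We have $f(z)=0$. At every earlier site, all brackets in (20) lie in $[0,4]$, so $0\le f\le4n\tau^s$ there. An earlier site $x\ne z$ has either $z^{(1)}-x^{(1)}\ge\delta$, or $|x^{(k)}-z^{(k)}|\ge h$ for some $k\ge2$. In both cases the corresponding term gives $f(x)\ge\mu\tau^s$.

*Bias or variance.* Let $W$ be the total weight on the earlier records at $z$, of which there are fewer than $M$. If $W\ge1/2$, the variance is at least $\lambda/(4M)$. If $W<1/2$, the positive weights at the other sites sum to more than $1/2$, and

$$\operatorname{bias}_t(f)\ge\tfrac12\mu\tau^s-4n\nu\tau^s\ge\tfrac14\mu\tau^s.$$

By (21), the quantity (19) is thus at least $c\min\{\mu^2\tau^{2s},1/M\}$ for every $t\ge2$. Moreover, $1/M\ge\frac12\min(1,K/N)$ and

$$\frac KN\ge\frac{\tau^{-n}\mu^{-\kappa}}N=\mu^2\tau^{2s}=(N\mu^\beta)^{-2s/(2s+n)}\ge c\,\psi(N,\nu).$$

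Averaging over $t$, some choice of signs gives the lower bound in (18).

*Large budgets.* If $\nu>1/(16n)$, use in the same way a cubic grid of spacing $\tau=N^{-1/(2s+n)}$. Place disjoint smooth bumps of height $c_0\tau^s$ at the sites, with independent signs. The bump at the current site has bias $c_0\tau^s(W-1)$, and the variance is at least $\lambda W^2/M$. The averaged MSE is therefore at least $cN^{-2s/(2s+n)}\ge c\,\psi(N,\nu)$. $\square$

Three consequences of (18) may be noted.

First, for $s\ge2$, nonnegative weights give the order $N^{-4/(n+5)}$. Compared with the interior kernel rate $N^{-4/(n+4)}$, prediction along the worst trajectory costs exactly one dimension. For $1<s<2$ the order is $N^{-2s/(3s+n-1)}$, so positivity has a polynomial cost at every smoothness above Lipschitz.

Second, a budget below $N^{-1/(2+\kappa)}$ does not improve the order at all.

Third, a sequence of budgets $\nu_N$ gives the order $N^{-2s/(2s+n)}$ if and only if $\liminf\nu_N>0$. The last part of the proof did not use (3), so unrestricted weights cannot improve on this order.

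For example, a scalar regressor gives

$$\psi=\min\{N^{-2/3},\,N^{-4/5}\nu^{-2/5}\}\quad(s=2),\qquad \psi=\min\{N^{-2/3},\,N^{-8/9}\nu^{-2/3}\}\quad(s=4).$$

Negative weights thus give the faster convergence anticipated in (Stenman *et al.*, 1997) when more derivatives exist. Along general trajectories they are already needed to retain $N^{-4/5}$.

**Remark 5.2.** The weights in (Stenman *et al.*, 1997) use the true Hessian. For $\nu=0$ and $s\ge2$, this knowledge does not remove the lower bound. In that case $\tau=1$, and the cutoffs in (20) equal one on the cube. Up to a constant, $f$ is then a combination with bounded coefficients of $q(x)=\sum_{k\ge2}(x^{(k)})^2$ and the $n$ functions $q(x)+x^{(k)}$. After a common scaling, these $n+1$ systems belong to $\Sigma$ and have the same Hessian. Averaging over them replaces the average over signs.

## 6. REGRESSORS GENERATED BY FEEDBACK

If $\varphi_t$ contains lagged outputs, the weights are correlated with the noise that they multiply, and the usual variance formula fails. Proposition 4.4 still applies, since it holds for every sequence. It remains to control the noise term, for which we use the form of the optimal weights.

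**Proposition 6.1.** Consider (1) with $m\in\Sigma$, $s>1$ and $N\ge3$. Suppose that, for some filtration $(\mathcal F_t)$:

- (i) The regressor $\varphi_t\in[0,1]^n$ is $\mathcal F_{t-1}$-measurable.
- (ii) The noise $e_t$ is $\mathcal F_t$-measurable, and $E(\exp(\eta e_t)\mid\mathcal F_{t-1})\le\exp(\lambda\eta^2/2)$ for all real $\eta$.

Then, for $0\le\nu\le1$, the predictor (9) with $\Lambda=\log N$ satisfies

$$\frac1N\sum_{t=2}^NE\big(\hat m_t-m(\varphi_t)\big)^2\le C\psi(N/\log N,\nu). \tag{22}$$

*Proof* The optimality conditions for (9) show that each of $w^+$ and $w^-$ has entries $g(\varphi_i)$, for a function of the form

$$g(x)=\max\{0,\ b-\theta^T\Phi(x-z)-\gamma|x-z|^s\},\qquad z=\varphi_t, \tag{23}$$

with $|\theta|,|\gamma|\le2B_t/\Lambda\le C$. Since some entry lies in $(0,1]$, also $|b|\le C$.

The functions (23) depend in a Lipschitz manner on the bounded parameter $(b,\theta,\gamma,z)$. They therefore admit a deterministic $N^{-2}$-net in the supremum norm on the cube, with at most $CN^C$ elements.

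For $g$ in the net, $t\le N$, and $\eta=\pm2^l\sqrt{\log N}$ with $l$ an integer and $1\le2^l\le2\sqrt N$, put

$$Z=\eta\sum_{i<t}g(\varphi_i)e_i-\frac{\lambda\eta^2}2\sum_{i<t}g(\varphi_i)^2.$$

By (i) and (ii), $E\exp Z\le1$. Let $Z^*$ be the maximum of zero and all these variables. A union bound gives $P(Z^*>x)\le CN^Ce^{-x}$, and hence $E(Z^*)^2\le C\log^2N$.

Let $\omega$ be either $w^+$ or $w^-$ at time $t$, so that $N^{-1/2}\le|\omega|\le1$. The approximating net element satisfies $\sum_{i<t}g(\varphi_i)^2\le4|\omega|^2$. Choose $l$ with $1\le2^l|\omega|\le2$, and use both signs of $\eta$. This gives

$$\Big|\sum_{i<t}\omega_ie_i\Big|\le|\omega|\sqrt{\log N}\Big(4\lambda+\frac{Z^*}{\log N}\Big)+N^{-2}\sum_{i\le N}|e_i|.$$

Combining this with (8) and (9), we obtain

$$\sum_{t=2}^N\big(\hat m_t-m(\varphi_t)\big)^2\le C\Big(1+\frac{Z^*}{\log N}\Big)^2\sum_{t=2}^NJ_t+CN^{-3}\Big(\sum_{i\le N}|e_i|\Big)^2.$$

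Insert the deterministic bound (16) and take expectations. The last term has expectation at most $C/N$, and (22) follows. $\square$

If the regressors can leave the cube, one may store only the visits to the cube. The same proof, with $g=0$ outside it, bounds the error summed over all visits after the first.

Deterministic trajectories with Gaussian noise satisfy (i) and (ii). By Proposition 5.1, the bound (22) is therefore optimal up to its logarithmic factor, among weights that depend only on the regressors and satisfy (2) and (3).

For $s=2$ and $\gamma>0$, the function (23) is an Epanechnikov kernel whose center may be displaced from the operating point. The predictor then consists of one such kernel minus a multiple of another.

## 7. CONCLUSIONS

For Hölder systems of known order $s>1$, and weights determined by the regressors, the benefit of negative weights in Just-in-Time prediction has been determined up to constants. Along the worst noise-independent trajectory in a cube, the time-averaged MSE has the order (5). A sweep behind a flat front attains this order, and nearly singular configurations of regressors do not increase it.

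The upper bound extends to feedback with sub-Gaussian noise at the cost of a logarithmic factor. Whether that factor can always be removed is left open, as are sharp constants and adaptation to unknown $s$.
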